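# Online Semi-supervised Fréchet Regression: Geodesic Distance from Two Edges per Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised Fréchet regression estimates geodesic distances by shortest paths. This paper studies the graph obtained when $N$ feature points arrive one at a time, each is joined to its $k$ nearest predecessors, and nothing is rewired. The features are i.i.d., with density bounded above and below on a smooth closed connected manifold of dimension $q\ge2$. The edges of a short initial segment of the sample are discarded. We show that the graph distance is consistent for every fixed $k\ge2$, whereas $k=1$ fails. With high probability, its relative error is $(\log N)^{-(q+1)/(2q-2)+o(1)}$ for all pairs at distance at least $2(\log N)^{-2}$, so the exponent is exact. For $q\ge4$, this is asymptotically smaller than the error of the radius graph at the connectivity scale, whose average degree is logarithmic. For responses in a bounded Hadamard space with $\beta$-Hölder conditional laws, the resulting regressor attains the rate $n^{-2\beta/(2\beta+q)}$ from $n$ labels and polynomially many unlabeled points.

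## 1 Introduction

Fréchet regression predicts a response in a metric space by a weighted Fréchet mean (Petersen and Müller, 2019; Schötz, 2022). When the features lie on an unknown manifold, unlabeled data can be used to learn the weights. Qiu, Yu and Lin (2024), extending Moscovich et al. (2017), base the weights on shortest paths in a neighborhood graph. Seo et al. (2026) use spectral features instead.

Qiu, Yu and Lin make two suggestions without analysis. Their Remark 2.2 proposes attaching a query to its $k$ nearest neighbors without rebuilding the kNN graph. Their Discussion proposes keeping past queries as additional unlabeled data. Their real data analysis uses only $k=4$. If both suggestions are followed, the graph eventually consists almost entirely of appended points. Does its graph distance still estimate the geodesic distance when $k$ is a small constant?

Existing theory does not cover this case. The consistency results for Isomap distances (Tenenbaum et al., 2000; Bernstein et al., 2000; Alamgir and von Luxburg, 2012; Arias-Castro and Le Gouic, 2019) require neighborhoods much larger than the gaps in the sample, so the degrees grow with $N$. The ordinary kNN graph in a square is not even connected unless $k$ is at least of order $\log N$ (Balister et al., 2005).

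The online graph itself has been studied mainly for $k=1$, when it is a tree (Penrose and Wade, 2008). For that tree, Lichev and Mitsche (2021) bound the path length between typical vertices by a constant multiple of their distance. For larger $k$, the construction is used in similarity search (Malkov et al., 2014) and in spectral clustering, where Pranjić et al. (2026) prove that it is connected. Aldous (2014) proposes related dynamic proximity graphs as road network models. We know of no result showing that the online graph distance converges to the geodesic distance.

In this paper, we prove that it does for every fixed $k\ge2$. The setting is a smooth closed manifold of dimension $q\ge2$ with density bounded above and below, and the earliest edges are discarded. We also determine the exponent of the error. The absence of rewiring is what produces consistency. The graph retains edges at about $\log N$ length scales, and each scale allows a path to be straightened slightly.

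Our proofs borrow three ideas. Lemma 2 adapts the monochromatic ball argument of Preater (2009) and Basdevant et al. (2023). The use of sparse long edges to shorten routes appears, for designed networks, in Aldous and Kendall (2008). Splitting the excess length of a curve over scales is in the spirit of Jones (1990).

Section 2 defines the graph and the regressor, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $B(x,r)=\{y\in\mathcal M:|y-x|\le r\}$. Positive constants $c,C$ depend only on $\mathcal M$, the density bounds and $k$, and may change between occurrences. An event holds with high probability (whp) if its probability is at least $1-CN^{-c}$.

## 2 Online semi-supervised Fréchet regression

Let $(X,Y)$ take values in $\mathcal M\times\Omega$. Here $\mathcal M\subset\mathbb R^p$ is a submanifold with geodesic distance $d_{\mathcal M}$, and $(\Omega,d_\Omega)$ is a metric space. Write $\nu_X$ for the law of $X$ and $\nu_{Y|x}$ for the conditional law of $Y$. The target is
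$$m_x=\operatorname*{argmin}_{\omega\in\Omega}\mathbb E\{d_\Omega^2(Y,\omega)\mid X=x\}.$$
The pairs $(X_i,Y_i)$ are i.i.d. The features are observed in order, and only $Y_1,\dots,Y_n$ are revealed.

Given $k$ and a burn-in length $s\ge0$, the *online graph* $G=G_{s,N}$ is built as follows.

1. Store $X_1,\dots,X_s$ as vertices without edges.
2. For $s<i\le N$, add $X_i$ and join it to its $\min(k,i-1)$ Euclidean nearest neighbors among $X_1,\dots,X_{i-1}$.

Edges are undirected and weighted by Euclidean length. Let $d_G$ be the shortest-path distance. The graph has at most $kN$ edges.

For $N>n$, let $\mathcal N_K$ index the $K$ labeled points closest to the current point $X_N$ under $d_G$, with ties broken by index. The prediction at $X_N$ is
$$\hat m_{X_N}=\operatorname*{argmin}_{\omega\in\Omega}\sum_{i\in\mathcal N_K}d_\Omega^2(Y_i,\omega).$$

**Remark 2.1.** The earliest edges are long chords that may cut across a fold of $\mathcal M$, and the burn-in removes them. Increasing $s$ as data arrive only deletes the oldest edges. The choice $s=\lceil\exp\sqrt{\log N}\rceil$ meets the conditions of Theorems 3.1 and 3.3 for large $N$, in every dimension.

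**Remark 2.2.** If $k=1$, then $G$ is a forest in which $X_1,\dots,X_s$ lie in different components. Later points never change the distance between earlier ones. Thus $k\ge2$ is necessary.

## 3 Nonasymptotic analysis

We use the following assumptions.

- **(A1) Manifold:** $\mathcal M$ is a smooth compact connected submanifold without boundary, of dimension $q\ge2$.
- **(A2) Density:** $\nu_X$ has a density with respect to volume that is bounded away from zero and infinity.
- **(A3) Response:** $\Omega$ is a separable Hadamard space of diameter $\Delta<\infty$.
- **(A4) Smoothness:** For some $\beta\in(0,1]$, the 1-Wasserstein distance satisfies $W_1(\nu_{Y|x},\nu_{Y|x'})\le C_{\rm Sm}\,d_{\mathcal M}^\beta(x,x')$.

The density in (A2) need not be continuous. Assumptions (A3) and (A4) are used only for regression. For bounded $\Omega$, (A4) follows from the Hölder density condition of Qiu, Yu and Lin (2024). Put
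$$\gamma=\frac{q+1}{2(q-1)}.$$

**Theorem 3.1 (Online graph distance).** *Assume (A1)–(A2) and fix $k\ge2$. There is a constant $a>0$ such that, for $N\ge C$, each of the following holds whp, simultaneously for all vertices $x,y$ of $G=G_{s,N}$.*

*(i) If $s\le N^a$, then*
$$d_G(x,y)\le\Big\{1+C\Big(\frac{\log\log N}{\log N}\Big)^{\gamma}\Big\}d_{\mathcal M}(x,y)+N^{-c}.$$

*(ii) If $s\ge(\log N)^{8q}$, then $d_G(x,y)\ge(1-1/\log N)\,d_{\mathcal M}(x,y)$. If moreover $d_{\mathcal M}(x,y)\ge2(\log N)^{-2}$, then*
$$d_G(x,y)\ge\Big\{1+\frac{c}{(\log N)^{\gamma}(\log\log N)^{1/2}}\Big\}d_{\mathcal M}(x,y).$$

When both conditions on $s$ hold, all pairs at distance at least $2(\log N)^{-2}$ therefore satisfy
$$\frac{d_G(x,y)}{d_{\mathcal M}(x,y)}-1=(\log N)^{-\gamma+o(1)}.$$
No rescaling of $d_G$ is needed, and a larger fixed $k$ does not improve the exponent. If $s$ stays fixed, only the bias from the early chords remains in the limit.

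**Corollary 3.2.** *Assume (A1)–(A2), and fix $s\ge k\ge2$. Let $r_s$ be the largest Euclidean distance from a point of $\mathcal M$ to its $k$th nearest neighbor among $X_1,\dots,X_s$. Almost surely, for all $i,j$,*
$$(1-Cr_s^2)\,d_{\mathcal M}(X_i,X_j)\le\lim_{N\to\infty}d_{G_{s,N}}(X_i,X_j)\le d_{\mathcal M}(X_i,X_j).$$

For regression, let $\rho_K$ be the $K$th smallest of the distances $d_{\mathcal M}(X_N,X_i)$, $i\le n$.

**Theorem 3.3 (Online Fréchet regression).** *Assume (A1)–(A4) and fix $k\ge2$. If $N\ge C$, $1\le K\le n<N$ and $(\log N)^{8q}\le s\le N^a$, then*
$$\mathbb E\,d_\Omega^2(\hat m_{X_N},m_{X_N})\le\frac{4\Delta^2}{K}+16\,C_{\rm Sm}^2\,\mathbb E\rho_K^{2\beta}+C(\Delta^2+C_{\rm Sm}^2)N^{-c\beta}.$$
*For $K\asymp n^{2\beta/(2\beta+q)}$ and $N\ge n^C$, the risk is $O(n^{-2\beta/(2\beta+q)})$.*

On a fixed manifold, supervised nearest neighbors also adapt to $q$ once labels are plentiful (Kpotufe, 2011). The gain here is that the first two terms involve only intrinsic geometry, for every $n$. The way $\mathcal M$ is folded affects only the amount of unlabeled data required.

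As a byproduct, we can compare the online graph with the usual batch constructions.

**Theorem 3.4 (Graphs at the connectivity scale).** *Assume (A1)–(A2) and fix $C_0>0$, on which the constants may now depend. Whp, every graph $G'$ on $X_1,\dots,X_N$ whose edges have length at most $C_0(\log N/N)^{1/q}$ satisfies*
$$d_{G'}(x,y)\ge\{1+c(\log N)^{-2/(q-1)}\}\,d_{\mathcal M}(x,y)$$
*for all vertices with $d_{\mathcal M}(x,y)\ge2(\log N)^{-2}$.*

By a standard Chernoff bound, this covers the ordinary kNN graph with $k=O(\log N)$. It also covers the radius $r=1.2\max_i\min_{j\ne i}|X_i-X_j|$ used by Qiu, Yu and Lin (2024). Now $\gamma>2/(q-1)$ exactly when $q\ge4$. In those dimensions, the online graph with $k=2$ has average degree at most four and is asymptotically more accurate than both.

## 4 Discussion

Under (A1)–(A2) and a short burn-in, appending points without rewiring estimates geodesic distances consistently, and two edges per point suffice. The convergence is logarithmic, and Theorem 3.1(ii) shows that this slowness is a property of the graph.

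The constants in our proofs are very large, so we make no claim about moderate sample sizes. Nor do we claim optimality among sparse graphs: a radius graph well above the connectivity scale has polynomially small error and can be built on a subsample. Our two bounds differ by a power of $\log\log N$. Closing this gap remains open, as do the cases of curves and manifolds with boundary.

## Supplementary materials

### S.1 Preliminaries

Write $L=\log N$, $\nu=\nu_X$ and $d=d_{\mathcal M}$, and take $N$ large. We use three standard consequences of (A1)–(A2).

- **(G1)** $\nu(B(x,r))\le Cr^q$ for all $x\in\mathbb R^p$ and $r>0$. Also $\nu(B(x,r))\ge cr^q$ for $x\in\mathcal M$ and $r\le\operatorname{diam}\mathcal M$.
- **(G2)** $|x-y|\le d(x,y)\le|x-y|(1+C|x-y|^2)$ on $\mathcal M$.
- **(G3)** In normal coordinates on a ball of small radius $R$, the coordinate, geodesic and ambient distances agree up to factors $1+O(R^2)$. The measure $\nu$ is comparable to Lebesgue measure there.

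Let $X_i$ be *born* at the $i$th arrival time of an independent unit-rate Poisson process. Locations and birth times then form a Poisson process with intensity $\nu\otimes dt$. We apply the joining rule to the whole infinite sequence, so $G$ consists of the edges created by $X_{s+1},\dots,X_N$.

The *parent* of a vertex is its nearest predecessor. Its *$t$-root* is the first vertex born by time $t$ in the sequence consisting of the vertex, its parent, its grandparent, and so on.

### S.2 Proof of Theorem 3.1(i)

We first build a network whose distances are correct up to a power of $L$. We then reduce its error one scale at a time, and finally attach every vertex to it.

Put $t_0=2N^a$, where $a\le1/12$ will be fixed in Lemma 5. Whp, the first $s$ points are born by time $t_0$ and $X_N$ is born in $(N/2,2N)$. On this event, every edge created during $(t_0,N/2]$ belongs to $G$. All statements about $d_G$ in this subsection are made on this event.

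**Lemma 1.** *There are constants $C_1,C_2$ with the following property. Let $z\in\mathcal M$, $0<\varrho\le\operatorname{diam}\mathcal M$, $u>0$ and $\Lambda\ge\max(3,u\varrho^q)$. Put*
$$\epsilon=(C_1\log\Lambda/u)^{1/q},\qquad b=\lceil C_2\log\Lambda\rceil,$$
*and suppose $\epsilon\le\varrho$. Let $W$ be a time interval of length $u$, preceded by an interval $W^-$ of length at least $u/2$.*

*There is an event of probability at least $1-C\Lambda^{-2}$, determined by the arrivals in $B(z,3\varrho)\times(W^-\cup W)$, on which the following hold. Every vertex born in $B(z,2\varrho)\times W$ is within $\epsilon$ of its parent. No parent path contains $b$ consecutive such vertices.*

*Proof.* Cover $B(z,2\varrho)$ by at most $C\Lambda$ balls of radius $\epsilon/2$ centered in it. Require each to receive a point during $W^-$. This fails with probability at most $C\Lambda e^{-cu\epsilon^q}\le C\Lambda^{-2}$ if $C_1$ is large.

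Also require that no $b$ arrivals in $B(z,2\varrho)\times W$, listed by birth time, have all consecutive distances at most $\epsilon$. The expected number of such lists is at most
$$Cu\varrho^q\,(Cu\epsilon^q)^{b-1}/b!\le C\Lambda\,(CC_1/C_2)^b\le C\Lambda^{-2}$$
if $C_2$ is large. ∎

Fix $t\in[t_0,N]$. Apply Lemma 1 with $\varrho=\operatorname{diam}\mathcal M$ and $\Lambda=CN$ to the intervals $(2^it,2^{i+1}t]$ with $i\ge0$ and $2^it\le2N$. The products $b\epsilon$ sum to at most $CL^{1+1/q}t^{-1/q}$. Hence, whp,
$$\text{every vertex born by time $2N$ has a parent path of length at most $L^2t^{-1/q}$ to its $t$-root.}\tag{1}$$

**Lemma 2.** *There are constants $p_0,C_3>0$ with the following property. Let $x\in\mathcal M$, $0<r\le c$ and $\tau\ge0$, and choose $z\in\mathcal M$ with $|z-x|=r/4$. There is an event $A(x,r,\tau)$ of probability at least $p_0$, determined by the arrivals in*
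$$\big[B(x,r)\times(\tau,\tau+C_3r^{-q}]\big]\cup\big[\{B(x,r)\setminus B(x,r/10)\}\times(\tau,\infty)\big].$$
*If this event occurs and $x$ is the only vertex in $B(x,r)$ at time $\tau$, then every vertex ever born in $B(z,r/100)$ has a parent path to $x$ of length at most $Cr$.*

*Proof.* Put $\varrho=r/100$, $\Lambda_i=2^i\Lambda_0$ and $u_i=\Lambda_i\varrho^{-q}$, where $\Lambda_0$ is a large constant. Let $W_{-1}=(\tau,\tau+u_0]$ and $W_i=(\tau+u_i,\tau+u_{i+1}]$ for $i\ge0$. Apply Lemma 1 to each pair $W_{i-1},W_i$. For large $\Lambda_0$, the resulting parameters satisfy $\sum_i b_i\epsilon_i\le\varrho$.

With probability at least $1/2$, all these events occur and at most $C\Lambda_0$ points arrive in $B(z,3\varrho)$ during $W_{-1}$. Independently, with probability at least $e^{-C\Lambda_0}$, no point arrives in $B(x,r)\setminus B(z,3\varrho)$ during $W_{-1}$. Let $A(x,r,\tau)$ be the intersection.

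On this event, the first arrival in $B(z,3\varrho)$ during $W_{-1}$ has parent $x$. Each later arrival there during $W_{-1}$ has an earlier one as its parent. All of them therefore reach $x$ within length $Cr$.

Now follow parents from a vertex of $B(z,\varrho)$ born after $W_{-1}$. Since $\sum_ib_i\epsilon_i\le\varrho$, the path stays in $B(z,2\varrho)$ up to and including its first vertex born by time $\tau+u_0$. That vertex must be one of the arrivals just considered. ∎

The next lemma is the only step that needs a second edge. Put $M=L^{2q+1}$ and $\lambda=L^{A_0}N^{-1/q}$, where $A_0$ is a large constant.

**Lemma 3.** *Whp there is a set of vertices born before time $N/4$, called hubs, with two properties. Every point of $\mathcal M$ is within Euclidean distance $3\lambda$ of a hub. Any hubs $h,h'$ with $|h-h'|\le7\lambda$ satisfy $d_G(h,h')\le3M\lambda$.*

*Proof.* Put $t=(L^2/\lambda)^q$ and $\rho=LN^{-1/q}$. Call the vertices born by time $t$ *roots*, and those born by time $N/4$ *old*. By (1), a covering argument and Poisson tail bounds, the following hold whp.

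- There are at most $N$ old vertices, and each has a parent path of length at most $\lambda$ to its $t$-root.
- Every point of $\mathcal M$ is within $\rho$ of an old vertex.
- Every ball of radius $C\lambda$ contains at most $M$ roots, and every ball of radius $C\rho$ contains at most $M$ old vertices.

Condition on such a configuration at time $N/4$.

*Step 1: hubs.* Assign each point of $\mathcal M$ to the $t$-root of its nearest old vertex. The set assigned to a root $h$, called its territory, lies in $B(h,2\lambda)$. Declare $h$ a hub if its territory has $\nu$-measure at least $\lambda^q/M^2$. A ball of radius $\lambda$ meets at most $M$ territories, so by (G1) it meets the territory of a hub. This proves the first property.

Fix hubs with $|h-h'|\le7\lambda$. In normal coordinates at $h$, the cube $Q=[-10\lambda,10\lambda]^q$ contains both territories. At most $M$ roots have territories meeting $Q$. Color these roots and their territories red or blue, with $h$ red and $h'$ blue. We claim that, except with probability $e^{-M^2}$, some red root and some blue root are within graph distance $3\lambda$.

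*Step 2: many boxes contain both colors.* Each color occupies a fraction at least $2\theta$ of $Q$, where $\theta=M^{-3}$. Divide $Q$ into $g^q$ cubes with side in $[\rho,2\rho]$, so that $g\asymp L^{A_0-1}$. Call a cube red if a fraction at least $\theta$ of it is red, and likewise for blue. Every cube has at least one type, and each type has at least $\theta g^q$ cubes.

Join each red cube to each blue cube by the lattice path that corrects the coordinates in order. Every such path contains a red cube and a blue cube that coincide or share a face. Each cube lies on at most $Cg^{q+1}$ paths. Hence there are at least $c\theta^2g^{q-1}\ge c\theta^2g$ such pairs. The union of a pair is a convex box $P$. Retain a constant fraction of these boxes whose $2\rho$-neighborhoods $P^+$ in $\mathcal M$ are disjoint.

*Step 3: each box can produce a link.* Call $(z,z')\in P^2$ *good* if $z$ is red, $z'$ is blue, and $z'$ is closer to $z$ than to every old vertex. Let $w,w'$ be independent and uniform in $P$, and put $\delta=1/\lceil M^8\rceil$.

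With probability at least $\theta^2/4$, the point $w$ is red and $w'$ is blue. The segment $[w,w']$ passes within $4\delta\operatorname{diam}P$ of a given point $o$ with probability at most
$$C\,\mathbb E(\delta\rho/|w-o|)^{q-1}\le C\delta^{q-1}.$$
Since $q\ge2$, it passes that close to some old vertex with probability at most $CM\delta\le\theta^2/8$.

Put $z_i=w+i\delta(w'-w)$. With probability at least $\theta^2/8$, one of the $1/\delta$ pairs $(z_i,z_{i+1})$ is therefore good. Each linear map $(w,w')\mapsto(z_i,z_{i+1})$ has determinant $\delta^q$. So the set of good pairs has volume at least $c\theta^2\delta^{q+1}\rho^{2q}$.

With probability at least $c\theta^2\delta^{q+1}$, exactly two points arrive in $P^+$ during $(N/4,N/4+\rho^{-q}]$, and in order of birth they form a good pair $(z,z')$. Then $z$ is joined to its nearest old vertex. Since $k\ge2$, the point $z'$ is joined both to $z$ and to its own nearest old vertex. This links a red root to a blue root within length $2\lambda+3\rho\le3\lambda$.

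These events are independent across boxes. All of them fail with probability at most $\exp(-c\theta^4\delta^{q+1}g)$, which is at most $e^{-M^2}$ for large $A_0$. This proves the claim.

*Step 4: conclusion.* Take a union bound over at most $N^2$ pairs of hubs and $2^M$ colorings. Among the roots whose territories meet $Q$, consider those reachable from $h$ by steps of graph distance at most $3\lambda$. If this set omitted $h'$, coloring it red would contradict the claim. Hence $d_G(h,h')\le3M\lambda$. ∎

Let $\hat x$ be a hub nearest to $x\in\mathcal M$, and define the pseudometric $D(x,y)=d_G(\hat x,\hat y)$. Write $\mathsf P(\eta,\zeta)$ for the statement
$$D(x,y)\le(1+\eta)\,d(x,y)+\zeta\qquad\text{for all }x,y\in\mathcal M.$$
Cutting a minimizing geodesic into pieces of length at most $\lambda$ shows that Lemma 3 implies $\mathsf P(3M,3M\lambda)$.

**Lemma 4.** *There is $c_*\in(0,1/2)$ with the following property. Fix $\eta\in[L^{-2},3M]$ and $\zeta\in[3M\lambda,N^{-1/(2q)}]$, and put $\bar\eta=\min(\eta,1)$. On the event of Lemma 3, outside a further event of probability at most $1/N$,*
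$$\mathsf P(\eta,\zeta)\quad\Longrightarrow\quad\mathsf P\big(\eta-c_*\eta\,\bar\eta^{1/\gamma},\ L^{2q+11}\zeta\big).$$

*Proof.* For a small constant $\kappa$, put
$$\ell=L^3\zeta,\quad\alpha=\kappa\sqrt{\bar\eta},\quad H=10^3\ell\,\bar\eta^{-1/\gamma},\quad w=\alpha\sqrt{\ell H},\quad r=\alpha^2\ell,\quad R=L^2H.$$
Then $R\le10^3L^9\zeta$, $r/100\ge3\lambda$ and $2t_0<\ell^{-q}<N/2$. Moreover,
$$(1+\eta)\alpha^2\le2\kappa^2\eta,\qquad(1+\eta)(\zeta+R^3)=o(\eta\ell).\tag{2}$$

*Step 1: finding aligned edges.* Take a deterministic $\zeta$-net of $(\mathcal M,d)$ with at most $N$ points. Fix net points $x,y$ with $R/2\le d(x,y)\le3R$. Use normal coordinates $z=(z_1,z_\perp)$ at $x$, with $y$ on the positive first axis. Divide the segment from $x$ to $y$ into cells of length $H$, ignoring the remainder.

A *site* of a cell is a point $z\in100\ell\,\mathbb Z^q$ with $z_1$ in the middle third of the cell and $|z_\perp|\le w$. Each cell has at least $c(H/\ell)\max(1,w/\ell)^{q-1}$ sites. A site *succeeds* if the following hold.

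- Exactly two points $u,v$ arrive in $B(z,10\ell)$ by time $\ell^{-q}$, and both arrive after time $\ell^{-q}/2$.
- $|u_1-z_1|\le\ell$ and $|u_\perp-z_\perp|\le\min(w,\ell)$.
- $\ell\le v_1-u_1\le2\ell$ and $|v_\perp-u_\perp|\le\alpha\ell$.
- The events $A(u,r,\ell^{-q})$ and $A(v,r,\ell^{-q})$ occur.

Given $u,v$, the last two events are independent. A site therefore succeeds with probability at least $c\min(1,w/\ell)^{q-1}\alpha^{q-1}$. Different sites use disjoint balls, so they are independent. The sum of the success probabilities in one cell is at least
$$c\,\frac H\ell\Big(\frac w\ell\Big)^{q-1}\alpha^{q-1}=c\Big(\frac H\ell\Big)^{(q+1)/2}\alpha^{2(q-1)}\ge c\,\kappa^{2(q-1)},$$
because $(q+1)/(2\gamma)=q-1$.

Thus each cell independently contains a successful site with probability at least $c_\kappa>0$. By a Chernoff bound, the number $F$ of such cells is at least $c_\kappa L^2/8$. This holds for all the net pairs at once, outside an event of probability $N^2e^{-c\,c_\kappa L^2}\le1/N$. The rest of the proof is deterministic.

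*Step 2: using the edges.* At a successful site, the earlier of $u,v$ is the parent of the later, so $uv$ is an edge of $G$. The small ball supplied by Lemma 2 for $u$ contains a hub $h$. The parent path from $h$ to $u$ is created between times $\ell^{-q}$ and $N/4$, so $d_G(u,h)\le Cr$. Also $D(h,u)\le(1+\eta)r+\zeta$. The same holds for $v$, and hence
$$D(u,v)\le|u-v|+C(1+\eta)r+2\zeta.\tag{3}$$

Choose one edge in each of the $F$ cells, and travel from $x$ to $y$ through these edges in order. Let $\xi\ge F\ell$ be the sum of their increments $v_1-u_1$. Their total coordinate length is at most $\xi+F\alpha^2\ell$.

Their endpoints lie within $3w$ of the axis, with first coordinate at least $H/4$ from the ends of the cell. The gaps therefore have total coordinate length at most $d(x,y)-\xi+CFw^2/H$, where $w^2/H=\alpha^2\ell$.

Apply $\mathsf P(\eta,\zeta)$ to the gaps and (3) to the edges. With (G3), this gives
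$$D(x,y)\le(1+\eta)d(x,y)-F\eta\ell+CF(1+\eta)\alpha^2\ell+(3F+1)\zeta+C(1+\eta)R^3.$$
Here $C$ does not depend on $\kappa$. Fix $\kappa$ small. Then (2) gives
$$D(x,y)\le(1+\eta)\,d(x,y)-c\eta\ell L^2.\tag{4}$$

*Step 3: all pairs.* Moving $x,y$ by at most $\zeta$ changes both sides of (4) by $O((1+\eta)\zeta)=o(\eta\ell)$. So (4) holds, with a smaller $c$, for all $x,y$ with $R\le d(x,y)\le2R$. For these pairs it implies
$$D(x,y)\le(1+\eta-c_*\eta\bar\eta^{1/\gamma})\,d(x,y).$$
Subdividing a minimizing geodesic extends this to all pairs with $d(x,y)\ge R$. If $d(x,y)<R$, then $D(x,y)\le(1+3M)R+\zeta\le L^{2q+11}\zeta$. ∎

Iterate Lemma 4 from $(\eta_0,\zeta_0)=(3M,3M\lambda)$ for $j_*=\lfloor cL/\log L\rfloor$ steps, with $c$ so small that $\zeta_{j_*}\le N^{-1/(2q)}$. After $O(\log L)$ steps, $\eta_j$ enters $[1/2,1]$. From then on, each increment of $\eta_j^{-1/\gamma}$ lies between two positive constants. Hence $\eta_{j_*}\asymp(\log L/L)^\gamma$. Since $\gamma\le3/2$, the condition $\eta_j\ge L^{-2}$ holds throughout. We conclude that, whp,
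$$\mathsf P\big(C(\log L/L)^\gamma,\ N^{-1/(2q)}\big)\ \text{holds}.\tag{5}$$

**Lemma 5.** *If $a$ is small enough, then whp every vertex born by time $t_0$ is within graph distance $Ct_0^{-3/q}$ of a hub.*

*Proof.* Put $r_0=t_0^{-3/q}$ and $\sigma_0=t_0$. With probability at least $1-C/t_0$, there are at most $2t_0$ vertices at time $t_0$ and their mutual distances exceed $r_0$. Condition on such a configuration and fix one of its vertices $x$.

Put $\sigma_{i+1}=\sigma_i+C_3r_i^{-q}$. Let $r_{i+1}$ be the smaller of $r_i/10$ and half the distance from $x$ to the nearest arrival in $B(x,r_i)\times(\sigma_i,\sigma_{i+1}]$. Then $x$ is the only vertex in $B(x,r_i)$ at time $\sigma_i$.

Reveal in turn the regions that determine the events $A(x,r_i,\sigma_i)$. The $i$th region also determines $r_{i+1}$. The set $B(x,r_{i+1})\times(\sigma_{i+1},\infty)$ is disjoint from everything revealed up to that stage. Conditionally on the earlier stages, each event therefore has probability at least $p_0$.

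Similarly, the conditional probability that $r_i/r_{i+1}>y$ is at most $Cy^{-q}$ for $y\ge10$. Since $q\ge2$, this ratio has conditional mean at most a constant $C_4$.

Choose $I=\lfloor cL\rfloor$ with $C_4^I\le N^{1/(8q)}$. By Markov's inequality, $r_I\ge r_0N^{-1/(4q)}\ge300\lambda$ except with probability $N^{-1/(8q)}$. One of the first $I$ events occurs except with probability $(1-p_0)^I$. The total failure probability is at most $CN^{-c_5}$, where $c_5$ does not depend on $a$. Fix $a=\min(1/12,c_5/2)$ and take a union bound over $x$.

On the event of Lemma 3, the small ball from a successful stage contains a hub. Its parent path to $x$ has length at most $Cr_0$ and is created between times $t_0$ and $N/4$. ∎

By (1) with $t=t_0$ and Lemma 5, whp every vertex of $G$ is within graph distance $2L^2t_0^{-1/q}$ of a hub. By (G2), its geodesic distance to that hub is at most $CL^2t_0^{-1/q}$. Applying (5) to the two hubs proves Theorem 3.1(i). ∎

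### S.3 Proof of Theorem 3.1(ii)

For a unit vector $e\in\mathbb R^p$, put $\psi_e(z)=|z|-\langle z,e\rangle\ge0$. Fix a $1/N$-net $\mathcal E$ of the unit sphere with at most $CN^p$ elements.

**Lemma 6.** *For $u\in\mathbb R^p$, a unit vector $e$ and $b,\epsilon>0$,*
$$\nu\{z:|z-u|\le b,\ \psi_e(z-u)\le\epsilon b\}\le Cb^q\epsilon^{(q-1)/2},\tag{6}$$
$$\int\exp\Big\{-\frac{|z-u|}{b}-\frac{\psi_e(z-u)}{\epsilon b}\Big\}\,\nu(dz)\le Cb^q\epsilon^{(q-1)/2}.\tag{7}$$

*Proof.* For $\epsilon\ge1$, (6) follows from (G1). Otherwise the set lies in a cylinder of length $2b$ and radius $b\sqrt{2\epsilon}$. This cylinder is covered by $C\epsilon^{-1/2}$ balls of radius $Cb\sqrt\epsilon$, and (G1) gives (6).

By (6), the set on which the two fractions in (7) sum to at most $y$ has measure at most $C(yb)^q\epsilon^{(q-1)/2}$. Integrating against $e^{-y}dy$ gives (7). ∎

**Lemma 7.** *Let $\mathcal C\subset\mathcal M^{2m}$ be a measurable set of tuples $(u_i,v_i)_{i\le m}$ with $\ell<|u_i-v_i|\le2\ell$ and $|u_i-u_j|>8\ell$ for $i\ne j$. The expected number of tuples in $\mathcal C$ for which every $u_iv_i$ is an edge is at most $(C\ell^{-2q})^m\,\nu^{\otimes2m}(\mathcal C)$.*

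*Proof.* Let $y_i$ be the later of $u_i,v_i$, born at time $t_i$. The edge can exist only if fewer than $k$ points arrive in $B(y_i,\ell)$ before $t_i$. These balls are disjoint. By the multivariate Mecke formula, the expectation is at most
$$\nu^{\otimes2m}(\mathcal C)\Big[\int_0^\infty2t\,\mathbb P\{\mathrm{Poisson}(ct\ell^q)<k\}\,dt\Big]^m.$$
The integral is at most $C\ell^{-2q}$. ∎

**Lemma 8.** *Let $\eta=c_0L^{-\gamma}(\log L)^{-1/2}$, with $c_0$ small. Whp, every path in $G$ of length $T$ whose edges have length at most $TL^{-5}$ has endpoints at Euclidean distance at most $(1-\eta)T$.*

*Proof.* With probability at least $1-C/N$, all distances among $X_1,\dots,X_N$ exceed $N^{-3/q}$. Say that an edge has scale $j$ if its length lies in $(2^{-j},2^{1-j}]$. The possible scales then belong to a deterministic set of size $S\asymp L$.

Suppose a path violates the conclusion, and let $\Gamma:[0,T]\to\mathbb R^p$ be its arc-length parametrization. Some $e\in\mathcal E$ satisfies $\int_0^T\psi_e(\Gamma'(t))\,dt\le2\eta T$. We extract from $\Gamma$ a configuration of edges that is too rare to occur.

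*Step 1: regular edges.* Consider the intervals $I\subset[0,T]$ with $\int_I\psi_e(\Gamma')>8\eta|I|$. By the one-dimensional maximal inequality, their union has measure at most $T/2$. Call an edge *regular* if its parameter interval is not contained in this union. Regular edges have total length at least $T/2$, and
$$\int_I\psi_e(\Gamma')\le8\eta|I|\quad\text{whenever $I$ contains the parameter interval of a regular edge.}\tag{8}$$

*Step 2: selecting a scale.* Choose an integer $J$ with $L^4\le2^J<2L^4$. Let $\mathcal P_j$ be the partition of $[0,T]$ at the multiples of $2^{-j}$. For an interval $I$ with endpoints $t,t'$, put $\operatorname{ch}(I)=|\Gamma(t')-\Gamma(t)|$. The numbers $V_j=\sum_{I\in\mathcal P_j}\operatorname{ch}(I)$ are nondecreasing in $j$ and lie in $[(1-\eta)T,T]$.

For $I\in\mathcal P_{j-J}$, let $n_j(I)$ count the regular edges of scale $j$ that start in $I$. Put
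$$R_j=2^{J-j},\qquad E_j(I)=\sum_{I'\in\mathcal P_{j+J},\ I'\subset I}\operatorname{ch}(I')-\operatorname{ch}(I)\ge0.$$
Each scale occurring in the path has $R_j\le T$. Summing over these scales and over $I\in\mathcal P_{j-J}$ gives
$$\sum_{j,I}2^{-j}n_j(I)\ge\frac T4,\qquad\sum_{j,I}R_j\le2ST,\qquad\sum_{j,I}E_j(I)=\sum_j(V_{j+J}-V_{j-J})\le2J\eta T.$$
Hence some pair $(j,I)$ satisfies
$$16\cdot2^{-j}n_j(I)\ge\frac{R_j}{S}+\frac{E_j(I)}{J\eta}.$$

Put $\ell=2^{-j}$. Among the edges counted by $n_j(I)$, keep the first and every tenth one after it. Call them $u_iv_i$, $i\le m$, oriented and ordered along the path. Then
$$R_j\le160Sm\ell,\qquad E_j(I)\le160J\eta m\ell,\qquad m\ge\frac{2^J}{160S}\ge L^2.\tag{9}$$

*Step 3: constraints on the selected edges.* Their starting parameters are more than $10\ell$ apart. So (8) gives
$$|u_i-u_{i'}|>8\ell\quad(i\ne i'),\qquad\psi_e(v_i-u_i)\le16\eta\ell.\tag{10}$$

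Consider the polygon from the start of $\Gamma|_I$ through $u_1,\dots,u_m$ to its end. Round the parameter of each $u_i$ down to the grid of $\mathcal P_{j+J}$. This changes the length by at most $2m2^{-J}\ell\le2m\eta\ell$. The original polygon therefore has length at most $\operatorname{ch}(I)+E_j(I)+2m\eta\ell$.

Take $e'\in\mathcal E$ nearest to the direction of the chord of $I$, or any $e'\in\mathcal E$ if that chord vanishes. By (9),
$$\sum_{i<m}\psi_{e'}(u_{i+1}-u_i)\le E_j(I)+2m\eta\ell+R_jN^{-2}\le CJ\eta m\ell.$$
Also $\sum_{i<m}|u_{i+1}-u_i|\le R_j$. With $b=S\ell$ and $\epsilon=J\eta/S$, we obtain
$$\sum_{i<m}\Big\{\frac{|u_{i+1}-u_i|}{b}+\frac{\psi_{e'}(u_{i+1}-u_i)}{\epsilon b}\Big\}\le Cm.\tag{11}$$

*Step 4: counting.* Fix $j,m,e,e'$. Integrate over each $v_i$ using (6). Bound the indicator of (11) by the exponential of its right side minus its left side. Then integrate over $u_m,\dots,u_2$ using (7). By Lemma 7, the expected number of tuples of scale-$j$ edges satisfying (10)–(11) is at most
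$$e^{Cm}(C\ell^{-2q})^m\big(C\ell^q\eta^{(q-1)/2}\big)^m\big(Cb^q\epsilon^{(q-1)/2}\big)^{m-1}\le N^C\big(CS^{(q+1)/2}J^{(q-1)/2}\eta^{q-1}\big)^m.$$
The last base is at most $Cc_0^{q-1}$, with $C$ independent of $c_0$. Choose $c_0$ to make it at most $1/2$. Summing over the $S$ scales, over $e,e'\in\mathcal E$ and over $m\ge L^2$ gives a probability of at most $N^C2^{-L^2}$. ∎

Now let $s\ge L^{8q}$. Whp, every ball of radius $L^{-7}$ centered on $\mathcal M$ contains at least $k$ of the first $s$ points. All edges of $G$ then have length at most $L^{-7}$. By (G2), $d\le(1+CL^{-14})d_G$, which gives the first assertion of (ii).

If $d(x,y)\ge2L^{-2}$, any path from $x$ to $y$ has length at least $L^{-2}$. Cut it at vertices into pieces with lengths in $[L^{-2},3L^{-2}]$. Apply Lemma 8 to each piece and (G2) to its endpoints. This gives
$$d(x,y)\le(1-\eta)(1+CL^{-4})\,d_G(x,y).\tag{12}$$
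Since $L^{-4}=o(\eta)$, the second assertion follows. ∎

### S.4 Proofs of the remaining results

*Proof of Corollary 3.2.* For fixed $s$, the graph distance is nonincreasing in $N$, so the limit exists. By Theorem 3.1(i), it exceeds $d(X_i,X_j)+\epsilon$ with probability zero, for every $\epsilon>0$. Every edge has length at most $r_s$, so (G2) gives the lower bound. ∎

*Proof of Theorem 3.3.* We use two facts about Hadamard spaces (Sturm, 2003, Proposition 4.4 and Theorem 6.3). If $P$ has Fréchet mean $\bar m$ and $\Phi(\omega)=\int d_\Omega^2(y,\omega)P(dy)$, then $d_\Omega^2(\omega,\bar m)\le\Phi(\omega)-\Phi(\bar m)$. Also, the Fréchet mean is 1-Lipschitz with respect to $W_1$.

Condition on the features, and take $P=K^{-1}\sum_{i\in\mathcal N_K}\nu_{Y|X_i}$. Let $\hat\Phi$ be the empirical version of $\Phi$, and write $\hat m=\hat m_{X_N}$. We bound the variance by a standard stability argument (Bousquet and Elisseeff, 2002; Escande, 2024).

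Replacing $Y_i$ by a conditionally independent copy $Y_i'$ gives a mean $\hat m^{(i)}$ with $d_\Omega(\hat m,\hat m^{(i)})\le\Delta/K$. Hence
$$\mathbb E\{\Phi(\hat m)-\hat\Phi(\hat m)\}=\frac1K\sum_{i\in\mathcal N_K}\mathbb E\{d_\Omega^2(Y_i',\hat m)-d_\Omega^2(Y_i',\hat m^{(i)})\}\le\frac{2\Delta^2}{K}.$$
Since $\mathbb E\hat\Phi(\hat m)\le\Phi(\bar m)$, we get $\mathbb E\,d_\Omega^2(\hat m,\bar m)\le2\Delta^2/K$.

On the event of Theorem 3.1, every $i\in\mathcal N_K$ satisfies $d(X_i,X_N)\le2\rho_K+2N^{-c}$. By (A4) and the convexity of $W_1$,
$$d_\Omega^2(\bar m,m_{X_N})\le8C_{\rm Sm}^2(\rho_K^{2\beta}+N^{-2c\beta}).$$
Off this event, the left side is at most $\Delta^2$. The squared triangle inequality now gives the risk bound.

Finally, the geodesic ball of radius $\rho_K$ about $X_N$ has expected $\nu$-measure $K/(n+1)$. By (G1) and (G2), $\mathbb E\rho_K^q\le CK/n$. Since $2\beta\le q$, Jensen's inequality gives $\mathbb E\rho_K^{2\beta}\le C(K/n)^{2\beta/q}$, and the rate follows. ∎

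*Proof of Theorem 3.4.* Put $r=C_0(L/N)^{1/q}$ and $\epsilon=c_1L^{-2/(q-1)}$, and fix $e\in\mathcal E$. Consider sequences of $m+1$ distinct sample points whose increments $z_i$ satisfy $|z_i|\le r$ and $\sum_i\psi_e(z_i)\le m\epsilon r$. By (7), their expected number is at most
$$N^{m+1}\exp(2m)\big(Cr^q\epsilon^{(q-1)/2}\big)^m\le N2^{-m}$$
if $c_1$ is small. Whp, there is no such sequence for any $e\in\mathcal E$ and any $m\ge L^2$.

A simple path in $G'$ of length $T\ge L^{-2}$ has $m\ge T/r\ge L^2$ edges. If its endpoints were more than $(1-\epsilon/2)T$ apart, some $e\in\mathcal E$ would give $\sum_i\psi_e(z_i)\le\epsilon T\le m\epsilon r$, which has been excluded. The argument for (12) now applies to a shortest path, with $\epsilon/2$ in place of $\eta$. ∎
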